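\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\title{Nearly Linear Local Iteration for the Friedkin--Johnsen Model\\ via Over-Relaxation Beyond Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium opinions in the Friedkin--Johnsen model can be computed by \emph{pushes}. In a push, one node moves its estimate toward the average of its internal opinion and its neighbors' estimates, and the step is multiplied by a relaxation factor $\omega$. On a graph with $m$ edges and maximum degree $d$, plain pushes cost $\tilde O(md)$. The classical theory of over-relaxation takes $\omega<2$ and saves a factor of about $\sqrt d$ on undirected graphs. We show that factors slightly above two remove the dependence on the degree, also on directed graphs. For every unweighted graph on $n$ nodes and every $\eta\in(0,1]$, there is a fixed sequence of pushes with varying factors in $[1,2+\eta]$ and cost $O(\eta^{-1}m\log^4 n\log(n/\epsilon))$ that computes all opinions to additive error $\epsilon$. The same sequence works for all internal opinions in $[0,1]$. It is found by a randomized algorithm in nearly linear expected time, and it can be executed with logarithmic precision. Such sequences also exist for weighted models with polynomially bounded parameters. The threshold two is sharp: on regular undirected expanders, factors in $[0,2]$ force cost $\Omega(m\sqrt d)$, and factors in $[0,2-\eta]$ force cost $\Omega(\eta md)$.
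\end{abstract}

\noindent\textbf{Keywords:} opinion dynamics, directed graph, successive over-relaxation, Gauss--Seidel method, Laplacian solver

\section{Introduction}

People in a social network revise their opinions after hearing those of the people they follow. The Friedkin--Johnsen (FJ) model~\cite{FJ90} describes this process by repeated averaging. Its equilibrium is the starting point for measuring polarization, disagreement and related phenomena~\cite{MMT18}, so it has to be computed on very large networks, many of them directed.

The simplest algorithms for this task imitate the process. They keep one estimate per node and update one node at a time from its neighbors, an operation called a \emph{push}. Wang, Zhang and Zhang~\cite{WZZ25} showed that pushes scale to networks with tens of millions of nodes, on which a Laplacian solver could not be run. They bounded the cost by $\tilde O(md_{\max})$, where $m$ is the number of edges and $d_{\max}$ is the maximum degree. They also multiplied each step by a factor $\omega\in(0,2)$, as in successive over-relaxation (SOR), and measured a speed-up. The factor was chosen by search, and on three of their directed networks the chosen value was $1$. This raises a basic question. How much can be gained by choosing the order of the pushes and their factors well?

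The classical answer is a square root, and it needs symmetry or special spectral structure~\cite{Young54,Kahan58}. In this paper we show that pushes alone can reach nearly linear cost on every graph, as soon as the factors may exceed two. Our contributions are the following.
\begin{itemize}
\item For every unweighted graph, directed or undirected, we construct a sequence of pushes with factors in $[1,2+\eta]$ whose cost is $O(\eta^{-1}m\log^4n\log(n/\epsilon))$. It gives additive error $\epsilon$ for all internal opinions in $[0,1]$ at once. The construction is randomized and takes nearly linear expected time (Theorem~\ref{thm:fj}). Executing the sequence needs only logarithmic precision (Theorem~\ref{thm:round}).
\item We prove that such sequences exist for all systems $z=Pz+b$ in which $P$ is nonnegative and substochastic, has zero diagonal, and has polynomially bounded parameters, and also for their transposes (Theorem~\ref{thm:general} and Corollary~\ref{cor:transpose}). This covers weighted FJ models and PageRank.
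\item We show that factors above two are necessary. On $d$-regular undirected expanders, every sequence with factors in $[0,2]$ costs $\Omega(m\sqrt d)$, and every sequence with factors in $[0,2-\eta]$ costs $\Omega(\eta md)$ (Theorem~\ref{thm:lower}).
\end{itemize}

These results concern the power of pushes. Nearly linear running time was already available from directed Laplacian solvers~\cite{CKK18}, which compute on auxiliary graphs, and we do not improve on it. What is new is that the original network can do the whole computation in place. Once the sequence is fixed, each node keeps a single estimate and reads only the nodes it follows.

Section~\ref{sec:related} discusses related work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:existing} describes existing algorithms and proves the lower bounds. Section~\ref{sec:alg} gives the construction and its analysis, and Section~\ref{sec:concl} concludes. All proofs are self-contained.

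\section{Related Work}\label{sec:related}

The FJ equilibrium has been approximated with Laplacian solvers~\cite{XBZ21}, spanning forests~\cite{SZ23}, random walks~\cite{NDP24} and pushes~\cite{WZZ25}. General Laplacian systems can be solved in nearly linear time, both for undirected graphs~\cite{ST14} and, under polynomial conditioning, for directed graphs~\cite{CKK18}.

Pushes are also the standard tool for personalized PageRank~\cite{ACL06}, where they were combined with SOR in~\cite{CGZYS23}. Recent local algorithms for undirected graphs reduce the dependence on the teleportation parameter to a square root~\cite{CWY26,Zhou26} or remove its polynomial part~\cite{LXYZ26}. They aim at output-sensitive time and use operations other than pushes, such as linear solves on an active set.

It has long been known that steps which diverge when repeated can accelerate a method when they are mixed with shorter ones. Examples are Chebyshev steps for Richardson iteration~\cite{Young53}, scheduled relaxation for the Jacobi method~\cite{YM14}, and long steps for gradient descent~\cite{Grimmer24,AP25}. These methods update all coordinates together, and their worst-case gain is at most a square root. We are not aware of an earlier sequence of single-node relaxations that has nearly linear cost on all graphs, even undirected ones.

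Our construction borrows several ideas. Correcting an approximate solution by summing residuals along random walks is Halton's sequential Monte Carlo method~\cite{Halton62}. Qian and Sapatnekar~\cite{QS08} built preconditioners from walks that stop at nodes processed earlier, which is the closest precedent for Sections~\ref{sec:walk} and~\ref{sec:rounds}. Replacing absorption by a decreasing weight is standard in particle transport~\cite{SG69}. Random elimination orders and martingales were used for Laplacians in~\cite{KS16,CKK18}, and walks stopped at random terminals in~\cite{DGGP19}. Symmetric SOR with node-dependent factors goes back at least to Axelsson~\cite{Axelsson72}. Our two main steps are the contraction bound for in-place corrections (Lemma~\ref{lem:contract}) and the realization of a correction by one symmetric sweep (Lemma~\ref{lem:sweep}).

\section{Preliminaries}\label{sec:prelim}

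\subsection{Notations}

We write $\one$ for the all-ones vector and $e_v$ for a standard basis vector. Inequalities between vectors or matrices hold entrywise. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the largest absolute row sum of a matrix. Other norms carry a subscript. The principal submatrix of $X$ on a set $S$ is $X_{SS}$. The notation $\tilde O$ hides factors polylogarithmic in the size of the graph and the inverse accuracy. Running times count arithmetic operations and draws of random numbers.

\subsection{Graphs and the Friedkin--Johnsen Model}

Let $\mathcal G=(V,E)$ be a simple unweighted directed graph with $n$ nodes, $m$ edges and no isolated node. An edge $(v,w)$ means that $v$ follows $w$. An undirected edge is a pair of opposite edges. Let $A$ be the adjacency matrix, $d_v$ the out-degree of $v$, $D=\diag(d_v)$ and $L=D-A$.

Given internal opinions $s\in[0,1]^n$, the equilibrium opinion vector is $z=(I+L)^{-1}s\in[0,1]^n$. Dividing row $v$ by $1+d_v$ gives
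\begin{equation}\label{eq:system}
Mz=b,\qquad M=I-P,\qquad P=(I+D)^{-1}A,\qquad b=(I+D)^{-1}s .
\end{equation}

\subsection{Pushes and Schedules}

For an estimate $\hat z$, let $y=z-\hat z$ be the error and $r=b-M\hat z=My$ the residual. The \emph{push} at $v$ with factor $\omega$ is the update
\[
\hat z_v\leftarrow\hat z_v+\omega r_v .
\]
This is the update of~\cite{WZZ25}, where the residual is stored as $(1+d_v)r_v$. It multiplies the error by $I-\omega e_ve_v^\top M$. We charge it the cost $c_v$, equal to one plus the number of edges entering or leaving $v$. This pays either for recomputing $r_v$ or for updating the residuals of the followers of $v$. We write $c(S)=\sum_{v\in S}c_v$, so a sweep over all nodes costs $c(V)=n+2m=O(m)$.

A \emph{schedule} is a finite sequence of pairs $(v,\omega)$. Its \emph{cost} is the total cost of its pushes. Its \emph{error matrix} is the product of their matrices, which maps the initial error to the final one. A \emph{segment} is a contiguous part of a schedule. The schedules we construct depend on the graph but not on $s$.

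The construction applies to the following wider class.

\begin{definition}\label{def:bounded}
Let $N\ge32$. A matrix $P\in\mathbb R^{n\times n}$ with node costs $c_v\ge1$ is \emph{$N$-bounded} if $P$ is nonnegative with zero diagonal, its nonzero entries are at least $1/N$, its row sums are at most $1-1/N$, and $c(V)\le N$.
\end{definition}

System~\eqref{eq:system} is $N$-bounded with $N=\max\{32,n+2m\}$. Every $N$-bounded system has $n\le N$, $\|M\|\le2$, $M^{-1}=\sum_{j\ge0}P^j\ge0$ and $\|M^{-1}\|\le N$.

\subsection{A Measure of Error}

For an $N$-bounded system let $\pi^\top=\one^\top M^{-1}$. Then $\pi_v\ge1$ and $\sum_v\pi_v\le N^2$. For a vector $f$, define its disagreement at $v$ and its energy by
\[
\Gamma_v(f)=\sum_wP_{vw}(f_w-f_v)^2,\qquad \En(f)=\sum_v\pi_vf_v(Mf)_v .
\]

\begin{lemma}\label{lem:energy}
Every vector $f$ satisfies $\|f\|_2^2+\sum_v\pi_v\Gamma_v(f)\le2\En(f)\le4N^2\|f\|^2$.
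\end{lemma}

\begin{proof}
We expand the squares and use $\pi^\top P=\pi^\top-\one^\top$ and $P\one\le\one$. This gives
\[
\sum_v\pi_v\Gamma_v(f)\le\sum_w(\pi_w-1)f_w^2+\sum_v\pi_vf_v^2-2\sum_v\pi_vf_v(Pf)_v=2\En(f)-\|f\|_2^2 .
\]
The second inequality follows from $\|Mf\|\le2\|f\|$ and $\sum_v\pi_v\le N^2$.
\end{proof}

\section{Existing Algorithms and Their Limits}\label{sec:existing}

Table~\ref{tab:comp} compares the known bounds for pushes with those proved here.

\begin{table}[ht]
\centering
\caption{Cost of computing the equilibrium by pushes.}\label{tab:comp}
\small
\begin{tabular}{llll}
\toprule
Algorithm & Graph type & Factors & Cost\\
\midrule
BLI~\cite{WZZ25} & directed/undirected & $1$ & $\tilde O(md_{\max})$\\
BLISOR~\cite{WZZ25} & directed/undirected & one value in $(0,2)$ & no bound given\\
Cyclic SOR~\cite{Young54,Kahan58} & undirected & one value in $(0,2)$ & $O(m\sqrt{d_{\max}})$ per digit, in the limit\\
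Any schedule (Thm.~\ref{thm:lower}) & regular expanders & in $[0,2-\eta]$ & $\Omega(\eta md_{\max})$\\
Any schedule (Thm.~\ref{thm:lower}) & regular expanders & in $[0,2]$ & $\Omega(m\sqrt{d_{\max}})$\\
\textsc{WalkSchedule} (Thm.~\ref{thm:fj}) & directed/undirected & in $[1,2+\eta]$ & $\tilde O(m/\eta)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Algorithms Based on Synchronous Rounds}

Jacobi iteration, Chebyshev acceleration and momentum methods move information across one edge per round. On directed graphs this rules out any general acceleration. Take $d+1$ layers of $d$ nodes, and let every node follow the whole next layer. The equilibrium opinions of the first layer give weight $(d/(d+1))^d\ge1/e$ to the internal opinions of the last layer. Hence $d$ rounds are needed for a small constant error.

\subsection{Algorithms Based on Factors at Most Two}

The algorithms BLI and BLISOR of~\cite{WZZ25} take nodes from a queue and use one fixed factor. For undirected graphs, Kahan's extension of Young's theory gives cyclic SOR with a suitable factor the asymptotic convergence ratio $1-\Omega(1/\sqrt{d_{\max}})$; see~\cite[Chapter~4]{Varga}. The standard energy identity shows that no choice of order and of factors in $[0,2]$ does better in the worst case. We write $\lambda_2$ for the second smallest eigenvalue of $L$.

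\begin{theorem}\label{thm:lower}
Let $\mathcal G$ be undirected and $d$-regular with $n\ge3$, and let $s=\one$. Suppose that $\ell$ pushes, started from $\hat z=0$, end with $\|z-\hat z\|\le1/2$.
\begin{enumerate}
\item[(a)] If all factors lie in $[0,2-\eta]$ with $\eta>0$, then $\ell\ge\eta(d+1)n/8$.
\item[(b)] If all factors lie in $[0,2]$, then $\ell\ge\frac n4\left(\frac18\sqrt{\lambda_2}-1\right)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $z=\one$. The quantity $\Phi=y^\top(I+L)y$ is nonnegative and equals $n$ at the start. A push with $\omega>0$ that adds $\Delta=\omega r_v$ to $\hat z_v$ changes $\Phi$ by
\[
-2\Delta(1+d)r_v+(1+d)\Delta^2=-(1+d)\,\frac{2-\omega}{\omega}\,\Delta^2 .
\]

(a) The increments satisfy $\sum\Delta^2\le2n/(\eta(1+d))$ and $\sum\Delta\ge n/2$. The Cauchy--Schwarz inequality gives the claim.

(b) We may assume $\lambda_2>0$. Let $\bar y$ be the mean of $y$, and put $\gamma=2/\sqrt{\lambda_2}$. Since $\Phi$ never increases, $\sum_v(y_v-\bar y)^2\le n/\lambda_2$ at all times. Thus at least $3n/4$ nodes always satisfy $|y_v-\bar y|\le\gamma$. For any two times, at least $n/2$ nodes satisfy this at both. If fewer than $n/2$ pushes separate the two times, one of these nodes is unchanged, so $\bar y$ has moved by at most $2\gamma$.

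Cut the sequence into groups of $\lceil n/2\rceil-1\ge n/4$ pushes, the last possibly shorter. The mean falls from $1$ to at most $1/2$. Therefore $2\gamma(4\ell/n+1)\ge1/2$, which is the claim.
\end{proof}

Every node must also be pushed at least once, and each push costs $\Theta(d)$. On regular expanders, meaning $\lambda_2=\Omega(d)$, the cost is therefore $\Omega(\eta md)$ in case (a) and $\Omega(m\sqrt d)$ in case (b). Complete graphs are an example. The bounds hold even if the pushes are chosen with full knowledge of $s$.

\section{Scheduled Local Iteration Algorithm}\label{sec:alg}

We first allow a stronger operation than a push. A \emph{correction} at a node $a$ adds to $\hat z_a$ a linear combination $q^\top r$ of residuals. We obtain $q$ from random walks, and show that one correction per node reduces the expected energy of the error by a factor of four. We then carry out each correction with two pushes at every node that its walks visited.

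Throughout this section the system is $N$-bounded, and
\[
K=\lceil5\log_2N\rceil,\qquad k=10K,\qquad\theta=N^{-43},\qquad\delta=N^{-50}.
\]
Note that $K\le N$. The exponents are chosen for convenience.

\subsection{Random Walk Interpretation}\label{sec:walk}

Each node $v$ draws an independent exponential clock $\chi_v$ with rate $c_v$. Nodes will be corrected in increasing order of their clocks. Let $U_a=\{v:\chi_v\ge\chi_a\}$, and let $G_a$ be the inverse of $M_{U_aU_a}$, padded with zeros to size $n\times n$. For a path $p$, which may repeat nodes, let $P(p)$ be the product of the entries of $P$ along it. Then $G_a(u,v)$ is the sum of $P(p)$ over all paths from $u$ to $v$ inside $U_a$. In particular $0\le G_a\le M^{-1}$.

A \emph{damped walk} from $a$ stays inside $U_a$ and records in a weight the probability that it would have left. Put $\beta_v=\sum_{w\in U_a}P_{vw}$, and start with $X_0=a$ and $W_0=1$. At time $j$, set $W_{j+1}=W_j\beta_{X_j}$. If $W_{j+1}<\theta$, stop and put $\tau=j$. Otherwise move to $X_{j+1}=w\in U_a$ with probability $P_{X_jw}/\beta_{X_j}$. Since $W_j\le(1-1/N)^j$, the length of the walk is bounded. A path $p$ with $j$ steps that can begin the walk does so with probability
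\begin{equation}\label{eq:path}
P(p)/W_j\le P(p)/\theta .
\end{equation}

Run $k$ independent damped walks from $a$. Define $q$ and $\tilde q$ as the averages, over these walks, of
\[
\sum_{j=0}^{\tau}W_je_{X_j}\qquad\text{and}\qquad\sum_{j=0}^{\tau}W_je_{X_j}+W_\tau\,(PG_a)^\top e_{X_\tau},
\]
respectively. Both vectors are supported on $U_a$. The algorithm uses $q$. The vector $\tilde q$ adds the expected contribution of the discarded part of the walk, and appears only in the analysis. From the bound on $W_j$, from $\|G_a\|\le N$ and from $W_{\tau+1}<\theta$, we have
\begin{equation}\label{eq:q}
q\ge0,\qquad\|q\|_1\le N,\qquad\|\tilde q-q\|_1\le\theta N .
\end{equation}

The next lemma explains why the walks are damped. Setting a vector to zero outside $U_a$ can create large jumps at the boundary of $U_a$, but these jumps do not enter the variance.

\begin{lemma}\label{lem:var}
Fix the clocks, a node $a$ and a vector $f$. Let $\phi$ equal $f$ on $U_a$ and zero elsewhere. Then
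\[
\E[\tilde q^\top M\phi]=f_a,\qquad\Var(\tilde q^\top M\phi)\le\frac1k\sum_vG_a(a,v)\,\Gamma_v(f).
\]
\end{lemma}

\begin{proof}
It is enough to treat a single walk. Since $G_aM\phi=\phi$,
\[
\tilde q^\top M\phi=\sum_{j=0}^\tau W_j\bigl(\phi_{X_j}-(P\phi)_{X_j}\bigr)+W_\tau(P\phi)_{X_\tau}
=f_a+\sum_{j<\tau}\bigl(W_{j+1}\phi_{X_{j+1}}-W_j(P\phi)_{X_j}\bigr).
\]
The history $X_0,\dots,X_j$ determines $W_{j+1}$ and whether $j<\tau$. Given a history with $j<\tau$ and $X_j=v$, the $j$-th term of the last sum has mean zero. Its variance is at most
\[
W_{j+1}^2\sum_{w\in U_a}\frac{P_{vw}}{\beta_v}(f_w-f_v)^2\le W_j\Gamma_v(f).
\]
The terms are martingale differences, so their variances add. Finally, by~\eqref{eq:path}, the expected sum of $W_j$ over the visits to $v$ is at most $G_a(a,v)$.
\end{proof}

We need two properties of the random order. The first will control the sum of the variances. Call the clocks \emph{good} if
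\begin{equation}\label{eq:good}
\sum_a\frac{\pi_aG_a(a,v)}{G_a(a,a)}\le K\pi_v\qquad\text{for every }v\in V .
\end{equation}

\begin{lemma}\label{lem:good}
The clocks are good with probability at least $1-2N^{-3}$.
\end{lemma}

\begin{proof}
Define the reversed matrix by $P^*_{vu}=\pi_uP_{uv}/\pi_v$. Its row sums are $1-1/\pi_v$, so it defines a walk that is eventually killed. Let $G_a^*$ be defined from $P^*$ as $G_a$ is from $P$. Then
\[
\frac{\pi_aG_a(a,v)}{\pi_vG_a(a,a)}=\frac{G^*_a(v,a)}{G^*_a(a,a)} ,
\]
which is the probability that the reversed walk from $v$ reaches $a$ while staying in $U_a$.

Call a node a \emph{record} of a walk if, at its first visit, its clock is the smallest seen so far. Let $R_v$ be the left side of~\eqref{eq:good} divided by $\pi_v$. We have shown that $R_v$ is the expected number of records of the reversed walk from $v$, given the clocks.

The law of that walk does not depend on the clocks. Fix the walk, list its distinct nodes $v_1,\dots,v_l$ in order of first visit, and put $C_j=c_{v_1}+\dots+c_{v_j}$. Node $v_j$ is a record with probability $c_{v_j}/C_j$. These events are independent, because the minimum of independent exponential variables is independent of their relative order. Hence
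\[
\E\bigl[2^{\#\text{records}}\bigr]=\prod_{j=1}^l\Bigl(1+\frac{c_{v_j}}{C_j}\Bigr)\le2\prod_{j=2}^l\frac{C_j}{C_{j-1}}\le2N .
\]
Jensen's inequality gives $\E[2^{R_v}]\le2N$, so $\Pr[R_v>K]\le2N^{-4}$. A union bound over $v$ finishes the proof.
\end{proof}

The second property is that the walks visit few nodes.

\begin{lemma}\label{lem:volume}
The set of nodes visited by one damped walk from $a$ has expected cost $O(c_a\log^2N)$. The expectation is over the clocks and the walk.
\end{lemma}

\begin{proof}
For a path $p$ from $a$, let $c'(p)$ be the total cost of its distinct nodes other than $a$. Condition on $\chi_a=x$. Then $p$ lies in $U_a$ with probability $e^{-xc'(p)}$.

Fix $h\ge0$, and consider the paths from $a$ on which $c'$ first exceeds $h$ at the last node. None of them is a prefix of another, so their values $P(p)$ sum to at most $1$. By~\eqref{eq:path}, the walk has $c'>h$ with probability at most $\min\{1,e^{-xh}/\theta\}$. Integrating over $h$, and using $c'\le N$, we obtain
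\[
\E[c'\mid\chi_a=x]\le\bigl(1+\ln(1/\theta)\bigr)\min\{N,1/x\}.
\]
The density of $\chi_a$ is at most $c_a$, and $c_a\ge1$. Splitting the range at $1/N$ and $1$ gives $\E\min\{N,1/\chi_a\}\le c_a(2+\ln N)$.
\end{proof}

\subsection{Iteration with Corrections}\label{sec:rounds}

Number the nodes $1,\dots,n$ in increasing order of their clocks, so that $U_a=\{a,\dots,n\}$. A \emph{round} performs one correction at each of $a=1,\dots,n$, always with fresh walks. We first analyze \emph{ideal} corrections, which use $\tilde q$ and multiply the error by $I-e_a\tilde q^\top M$.

The energy of the error may be large in the middle of a round, because corrected and uncorrected nodes are neighbors. We therefore follow a different vector. Let $H_ay$ be the unique vector $g$ that agrees with $y$ on $\{1,\dots,a-1\}$ and satisfies $(Mg)_v=0$ for all $v\ge a$. Then $H_1y=0$ and $H_{n+1}y=y$. Also $\|H_ay\|\le\|y\|$, since $g=Pg$ on $U_a$.

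\begin{lemma}\label{lem:contract}
Fix good clocks, an index $j$ and a vector $y$. Let $y'$ result from $y$ by ideal corrections at $j,j+1,\dots,n$. Then
\[
\E\,\En(y'-H_jy)\le\tfrac14\En(y-H_jy).
\]
In particular, a full ideal round gives $\E\,\En(y')\le\frac14\En(y)$.
\end{lemma}

\begin{proof}
Let $y^{(a)}$ be the vector just before the correction at $a$, and let $y^{(n+1)}=y'$. Put
\[
g^{(a)}=H_ay^{(a)},\qquad u^{(a)}=g^{(a)}-g^{(j)},\qquad f=y-g^{(j)},\qquad u=u^{(n+1)}=y'-H_jy .
\]

Consider the correction at $a$. The vector $\phi=y^{(a)}-g^{(a)}$ vanishes outside $U_a$. On $U_a$ it equals $f-u^{(a)}$, because these coordinates of $y$ have not been changed yet. Since $Mg^{(a)}$ vanishes on $U_a$, we have $\tilde q^\top My^{(a)}=\tilde q^\top M\phi$. The new value of coordinate $a$ is therefore $g^{(a)}_a+\nu_a$, where $\nu_a=\phi_a-\tilde q^\top M\phi$. By Lemma~\ref{lem:var}, given the earlier walks, $\nu_a$ has mean zero and second moment at most
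\begin{equation}\label{eq:nu}
\frac1k\sum_vG_a(a,v)\,\Gamma_v\bigl(f-u^{(a)}\bigr).
\end{equation}

Let $h_a=G_ae_a/G_a(a,a)$. This vector vanishes on $\{1,\dots,a-1\}$ and equals $1$ at $a$. It satisfies $(Mh_a)_a=1/G_a(a,a)$, and $(Mh_a)_v=0$ for $v>a$. Consequently
\[
g^{(a+1)}=g^{(a)}+\nu_ah_a,\qquad\En(h_a)=\frac{\pi_a}{G_a(a,a)} .
\]
The vectors $h_a$ depend only on the clocks, so $u^{(a)}$ is a martingale starting at zero. As $\En$ is a quadratic form,
\[
\E\,\En(u)=\sum_{a\ge j}\frac{\pi_a}{G_a(a,a)}\,\E\nu_a^2,\qquad\E\,\En(f-u)=\En(f)+\E\,\En(u).
\]
Each $\Gamma_v$ is convex, so $\E\,\Gamma_v(f-u^{(a)})\le\E\,\Gamma_v(f-u)$. Combining this with~\eqref{eq:nu}, \eqref{eq:good} and Lemma~\ref{lem:energy} gives
\[
\E\,\En(u)\le\frac Kk\sum_v\pi_v\,\E\,\Gamma_v(f-u)\le\frac{2K}{k}\,\E\,\En(f-u)=\frac15\bigl(\En(f)+\E\,\En(u)\bigr).
\]
All expectations are finite because the walks have bounded length. Rearranging proves the lemma.
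\end{proof}

Now take $K$ rounds with the same clocks. They contain $J=Kn\le N^2$ corrections, whose ideal matrices we denote by $\tilde T_1,\dots,\tilde T_J$. The next lemma passes from one initial error to all of them, and allows each correction to be slightly inexact.

\begin{lemma}\label{lem:product}
With probability at least $1-1/N$ the following holds. All matrices $T_1,\dots,T_J$ with $\|T_i-\tilde T_i\|\le N^{-41}$ for every $i$ satisfy
\[
\|T_J\cdots T_1\|\le2N^{-2},\qquad\|T_{i'}\cdots T_i\|\le2N^{18}\quad\text{for all }i\le i'.
\]
\end{lemma}

\begin{proof}
Fix good clocks. We first bound the ideal products.

\emph{Full rounds.} Let $X$ be the product of $l$ consecutive ideal rounds. We have $\En(e_v)=\pi_v$. Applying Lemmas~\ref{lem:energy} and~\ref{lem:contract} to every basis vector gives
\[
\E\|X\|^2\le n\sum_v\E\|Xe_v\|_2^2\le2n\,4^{-l}\sum_v\pi_v\le2N^34^{-l}.
\]
Since $4^K\ge N^{10}$, the product of all $K$ rounds has norm at most $N^{-2}$, except with probability $2N^{-3}$. There are at most $N^2$ products of consecutive rounds. All have norm at most $N^6$, except with probability $2N^{-7}$.

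\emph{Parts of a round.} Start at position $j$ of some round with $y=e_v$, and let $y'$ be the vector at the end of that round. Since $\|y-H_jy\|\le2$, the same two lemmas give $\E\|y'-H_jy\|_2^2\le4N^2$. Thus $\|y'\|\le1+N^4$, except with probability $4N^{-6}$. Every coordinate of an intermediate vector is a coordinate of $y$ or of $y'$. There are at most $N^3$ choices of the starting point and $v$. So, except with probability $4N^{-3}$, every product of consecutive corrections inside one round has norm at most $n(1+N^4)\le N^6$.

Together with Lemma~\ref{lem:good}, the failure probabilities sum to less than $1/N$. Any product of consecutive ideal corrections splits into at most three products of the kinds above, so its norm is at most $\Lambda=N^{18}$.

\emph{Perturbation.} Put $\zeta=N^{-41}$, and expand $T_{i'}\cdots T_i$ in the differences between its factors and the ideal ones. A term with $l$ differences has norm at most $\Lambda^{l+1}\zeta^l$. The product therefore differs from the ideal one by at most
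\[
\Lambda\bigl((1+\Lambda\zeta)^J-1\bigr)\le2J\Lambda^2\zeta\le N^{-2}.\qedhere
\]
\end{proof}

\subsection{Realizing a Correction by Pushes}\label{sec:sweep}

Consider a correction at $a$ with vector $q$. Let $S$ be the set of nodes visited by its $k$ walks. Order $S$ by first visit, taking the walks one after another, and write $\prec$ for this order. Node $a$ comes first, and every other $w\in S$ has some $v\prec w$ with $P_{vw}\ge1/N$.

We sweep $S$ forward and then backward. Two pushes at one node cancel when the reciprocals of their factors sum to $1$. We make these sums very close to $1$, so that the backward sweep almost undoes the forward sweep. The small remainder travels back to $a$, where the last push magnifies it.

The factors use an auxiliary vector $t$ with
\begin{equation}\label{eq:t}
\one\le M^\top t\le3\cdot\one .
\end{equation}
This implies $\pi\le t\le3\pi$, and hence $1\le t_v\le3N^2$. For $w\in S$ define, with all sums restricted to $S$,
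\begin{equation}\label{eq:factors}
\begin{gathered}
\mu_a=\frac{\delta}{t_a},\qquad\mu_w=\frac1{t_w}\sum_{v\prec w}t_vP_{vw}\quad(w\ne a),\\
\xi_w=\frac{\delta}{t_w-\delta q_w}\Bigl(q_w(1-\mu_w)-\sum_{v\succ w}q_vP_{vw}\Bigr),\qquad\alpha_w=1-\mu_w+\xi_w .
\end{gathered}
\end{equation}
The \emph{double sweep} pushes each $w\in S$ in increasing order with factor $1/\alpha_w$. It then pushes each $w\in S$ in decreasing order with factor $1/\mu_w$.

\begin{lemma}\label{lem:sweep}
Assume~\eqref{eq:t}. The factors of the double sweep lie in $(0,3N^{52}]$, and its error matrix $T$ satisfies
\[
\|T-(I-e_aq^\top M)\|\le72N^{-43}.
\]
The error matrix of each of its segments has norm $N^{O(1)}$.
\end{lemma}

\begin{proof}
In this proof, $t$, $q$ and the initial residual $r=My$ are restricted to $S$. Let $P_{\rm lo}$ and $P_{\rm up}$ be the strictly lower and upper triangular parts of $P_{SS}$ in the order $\prec$. Put
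\[
F=\diag(\alpha)-P_{\rm lo},\qquad B=\diag(\mu)-P_{\rm up},\qquad\Xi=\diag(\xi)=F+B-M_{SS}.
\]

\emph{The forward matrix.} Condition~\eqref{eq:t} gives $t_w-\sum_{v\in S}t_vP_{vw}\ge1$. Hence $0<\mu_w\le1$. By~\eqref{eq:q}, the bracket in the definition of $\xi_w$ is a difference of two numbers in $[0,N]$, and $t_w-\delta q_w\ge1/2$. So $|\xi_w|\le2\delta N$, and
\[
(t^\top F)_w=t_w(1-\mu_w)-\sum_{v\succ w}t_vP_{vw}+t_w\xi_w\ge1-\delta-6\delta N^3\ge\tfrac12 .
\]
In particular $\alpha_w\ge1/(6N^2)$. The matrix $F$ is triangular, with positive diagonal and nonpositive entries elsewhere, so $F^{-1}\ge0$. Multiplying $\one^\top\le2t^\top F$ by $F^{-1}$ shows that the column sums of $F^{-1}$ are at most $6N^2$.

\emph{The backward matrix.} We have $\diag(t)B=(I-Q)\diag(t_w\mu_w)$, where $Q_{vw}=t_vP_{vw}/(t_w\mu_w)$ for $v\prec w$ and $Q_{vw}=0$ otherwise. The matrix $Q$ is nonnegative and strictly upper triangular, with column sums at most $1$. Induction over the columns in the identity $(I-Q)^{-1}=I+(I-Q)^{-1}Q$ shows that all entries of $(I-Q)^{-1}$ lie in $[0,1]$. Therefore
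\[
0\le(B^{-1})_{wv}\le\frac{t_v}{t_w\mu_w}\le\begin{cases}3N^3,&w\ne a,\\3N^2/\delta,&w=a.\end{cases}
\]
The diagonal entries of $B^{-1}$ are the backward factors. This proves the claim on the factors.

\emph{The combined effect.} The forward sweep adds $F^{-1}r$ to $\hat z$ on $S$. The backward sweep then adds $B^{-1}(r-M_{SS}F^{-1}r)$. The total increment is
\[
\Delta=B^{-1}(B+F-M_{SS})F^{-1}r=B^{-1}\,\Xi\,F^{-1}r .
\]
The definitions of $\mu$ and $\xi$ say exactly that
\[
t^\top B=\delta e_a^\top,\qquad t^\top\Xi=\delta\,q^\top F .
\]
It follows that $\Delta_a=\delta^{-1}t^\top\Xi F^{-1}r=q^\top r$. For $w\ne a$, the bounds above and $\|r\|_1\le2N\|y\|$ give
\[
|\Delta_w|\le3N^3\cdot2\delta N\cdot6N^2\cdot2N\|y\|=72N^{-43}\|y\| .
\]

\emph{Segments.} The part of the forward sweep on an interval $S'$ of the order adds $(F_{S'S'})^{-1}$ times the current residual on $S'$. Since $F$ is triangular, this matrix equals $(F^{-1})_{S'S'}$, whose entries are $N^{O(1)}$. The same holds for $B$. A segment consists of at most two such parts.
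\end{proof}

\subsection{The Complete Schedule}

It remains to find $t$. Algorithm~\ref{alg:main} obtains it from the same corrections, by applying their transposes in reverse order.

\begin{algorithm}[ht]
\caption{\textsc{WalkSchedule}$(P,c,N)$}\label{alg:main}
\KwIn{An $N$-bounded matrix $P$ with node costs $c$}
\KwOut{A schedule $\Sigma$}
Draw the clocks and sort the nodes\;
\For{each of $K$ rounds}{
  \For{each node $a$ in increasing order of clocks}{
    Run $k$ damped walks from $a$ and record the correction $(a,S,q)$\;
  }
}
$t\leftarrow0$\;
\For{each recorded $(a,S,q)$, from last to first}{
  $t\leftarrow t+\bigl(2-(M^\top t)_a\bigr)\,q$\;
}
\lIf{$t$ violates \eqref{eq:t}}{\Return the empty schedule}
$\Sigma\leftarrow$ the empty schedule\;
\For{each recorded $(a,S,q)$, from first to last}{
  Append to $\Sigma$ the double sweep with the factors \eqref{eq:factors}\;
}
\Return $\Sigma$\;
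\end{algorithm}

\begin{theorem}\label{thm:general}
For an $N$-bounded system, Algorithm~\ref{alg:main} returns a schedule with factors in $(0,3N^{52}]$ and expected cost $O(c(V)\log^4N)$. With probability at least $1-1/N$, its error matrix has norm at most $1/N$, and the error matrices of all its segments have norm $N^{O(1)}$. In particular, a schedule of cost $O(c(V)\log^4N)$ with these properties exists.
\end{theorem}

\begin{proof}
A double sweep costs $2c(S)$. Each node starts $Kk=O(\log^2N)$ walks in total, so Lemma~\ref{lem:volume} gives the expected cost.

Assume the event of Lemma~\ref{lem:product}. Let $\hat T_i=I-e_aq^\top M$ be the matrix of the $i$-th recorded correction. By~\eqref{eq:q}, $\|\hat T_i-\tilde T_i\|\le2\theta N=2N^{-42}$. Hence $\hat T=\hat T_J\cdots\hat T_1$ has norm at most $2N^{-2}$.

The update of $t$ by the $i$-th correction multiplies the vector $2\cdot\one-M^\top t$ by $\hat T_i^\top$. At the end this vector equals $2\hat T^\top\one$. Its entries have absolute value at most $4nN^{-2}\le1$, so~\eqref{eq:t} holds.

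By Lemma~\ref{lem:sweep}, the error matrix $T_i$ of the $i$-th double sweep satisfies
\[
\|T_i-\tilde T_i\|\le72N^{-43}+2N^{-42}\le N^{-41}.
\]
Lemma~\ref{lem:product} now bounds the norm of the whole product by $2N^{-2}\le1/N$. A segment consists of consecutive complete double sweeps and at most two partial ones. Lemmas~\ref{lem:product} and~\ref{lem:sweep} bound these three pieces. The existence statement follows from Markov's inequality for the cost.
\end{proof}

\noindent\textbf{Choice of the factors.} Large factors can be traded for repetition.

\begin{lemma}\label{lem:split}
Let $\eta\in(0,1]$. A push with any real factor $\omega$ is equivalent to $O(\eta^{-1}\log(2+|\omega|))$ consecutive pushes at the same node, of which the last has a factor in $[1,2]$ and the others have factor $2+\eta$. Every segment of this run is equivalent to one push with a factor of absolute value $O(1+|\omega|)$.
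\end{lemma}

\begin{proof}
Since $M_{vv}=1$, a push at $v$ multiplies $r_v$ by $1-\omega$. Consecutive pushes at $v$ act as one push whose multiplier is the product of their multipliers. Take the least $j\ge0$ for which $x=(1-\omega)/(-1-\eta)^j$ lies in $[-1,0]$. Use $j$ pushes with factor $2+\eta$, followed by one with factor $1-x$. Minimality gives $(1+\eta)^j\le(1+\eta)^2\max\{1,|1-\omega|\}$, which proves both bounds.
\end{proof}

Thus Theorem~\ref{thm:general} also holds with all factors in $[1,2+\eta]$, including its bound on segments, if the cost is multiplied by $O(\eta^{-1}\log N)$. We can now prove the main result.

\begin{theorem}\label{thm:fj}
Let $\mathcal G$ be a simple unweighted graph without isolated nodes, directed or undirected, and let $\eta\in(0,1]$. In expected time $O(\eta^{-1}m\log^5n)$ one can construct a schedule $\Sigma$ with factors in $[1,2+\eta]$ and expected cost $O(\eta^{-1}m\log^5n)$ such that, with probability at least $1-1/n$, the following holds. For all $s\in[0,1]^n$ and all $\epsilon\in(0,1)$, applying $\Sigma$ to $\hat z=0$ a total of $\lceil\log(1/\epsilon)/\log n\rceil$ times gives
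\[
|\hat z_v-z_v|\le\epsilon\qquad\text{for every }v\in V .
\]
In particular, every such graph has a schedule with factors in $[1,2+\eta]$ and cost
\[
O\bigl(\eta^{-1}m\log^4n\,\log(n/\epsilon)\bigr)
\]
that achieves this error for all $s\in[0,1]^n$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:general} and Lemma~\ref{lem:split} with $N=\max\{32,n+2m\}$, for which $\log N=O(\log n)$. The initial error has norm at most $1$, and each application of $\Sigma$ divides that norm by at least $N\ge n$. This proves the accuracy and the cost.

We turn to the construction time. When a walk first visits $v$, we list the nodes of $U_a$ that $v$ follows, in time $O(c_v)$. Every move from $v$ is then a uniform choice from this list. Each visit to $v$ multiplies the weight by at most $1-1/(1+d_v)$, so a walk visits $v$ at most $1+(1+d_v)\ln(1/\theta)$ times. Simulating a walk therefore takes $O(\log N)$ times the cost of the nodes it visits. By Lemma~\ref{lem:volume}, all walks together take expected time $O(m\log^5n)$.

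For each correction, updating $t$ and computing~\eqref{eq:factors} take time $O(c(S))$. Applying Lemma~\ref{lem:split} takes time proportional to the length of the resulting schedule.
\end{proof}

Replacing $\epsilon$ by $\epsilon\sigma$ gives $(1-\epsilon)z_v\le\hat z_v\le(1+\epsilon)z_v$ at every node with $z_v\ge\sigma$. This is the thresholded relative error considered in~\cite{WZZ25}.

Forward PageRank is a system in $M^\top$. The same schedule solves it when read backward.

\begin{corollary}\label{cor:transpose}
Let $\Sigma$ be a schedule for $M$ whose error matrix $T$ has norm at most $1/N$. Applied in reverse order to any system $M^\top x=b'$, it divides the $\ell_1$ norm of the residual by at least $N$.
\end{corollary}

\begin{proof}
A push multiplies this residual by $I-\omega M^\top e_ve_v^\top=(I-\omega e_ve_v^\top M)^\top$. The reversed schedule therefore multiplies it by $T^\top$, whose induced $\ell_1$ norm is $\|T\|$.
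\end{proof}

\subsection{Robustness to Rounding}

A double sweep depends on cancellation, so the required precision needs to be checked.

\begin{theorem}\label{thm:round}
With probability at least $1-1/n$, the schedule of Theorem~\ref{thm:fj} has both the accuracy stated there and the following properties, for all $s\in[0,1]^n$ and any number of repetitions. All intermediate estimates have absolute value $n^{O(1)}$. If each push adds an arbitrary further error of absolute value at most $\rho$ to the updated estimate, then all estimates change by at most $\rho\,n^{O(1)}/\eta$.
\end{theorem}

\begin{proof}
Assume the event of Theorem~\ref{thm:general}. A segment of the repeated schedule that contains $l$ complete copies of $\Sigma$ has an error matrix of norm at most $N^{O(1)}N^{-l}$. Applying this to the initial error proves the first claim.

An error introduced at one push is multiplied by the error matrix of the segment that follows it. One copy of $\Sigma$ has at most $2Jn\cdot O(\eta^{-1}\log N)$ pushes. Summing over these pushes and over $l\ge0$ proves the second claim.
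\end{proof}

Suppose that each push recomputes $r_v$ from the current estimates. Then rounding the factors, the estimates and the arithmetic produces errors of the kind allowed in Theorem~\ref{thm:round}. Fixed-point numbers with $O(\log(n/(\eta\epsilon)))$ bits therefore suffice to execute the schedule with final error $2\epsilon$.

\section{Conclusion}\label{sec:concl}

We have shown that pushes alone compute FJ equilibrium opinions at nearly linear cost on every unweighted graph, directed or undirected, when their factors may exceed two by a fixed amount. The largest permitted factor is decisive. On the complete graph, constant accuracy needs $\Omega(n^2)$ pushes if that factor is a constant below two, and $\Omega(n^{3/2})$ pushes if it equals two. For any constant above two, $\tilde O(n)$ pushes suffice.

The results are theoretical, and we have run no experiments. The schedule is computed centrally and must be stored, and its constants are far too large to compete with the implementation of~\cite{WZZ25}. Two questions remain. We do not know whether factors in $[0,2]$ can reach cost $\tilde O(m\sqrt{d_{\max}})$ on every directed graph. We also bound only the total cost, and do not know whether a schedule can push every individual node only polylogarithmically often.

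\end{document}
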